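# THE JACOBI POWER ITERATION ON GAUSSIAN TENSORS OVER STRETCHED EXPONENTIAL TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Golub proposed the Jacobi Gauss-Newton iteration as a parallel method for rank-one approximation. For a symmetric tensor and a symmetric start it is the tensor power iteration. We study both iterations in exact arithmetic, from a random start, on $n\times\cdots\times n$ Gaussian tensors of fixed order $r\ge3$. We prove that, with high probability, consecutive iterates stay nearly orthogonal and the objective stays near zero for $\exp(n^c)$ steps, where $c>0$ is an absolute constant. If a rank-one signal is added to noise with entries of variance $1/n$, then for every polynomial bound on the number of steps the recovery threshold is $n^{(r-2)/2}$, up to logarithmic factors. Earlier analyses stop while most of the random tensor is still unexplored. Our method has no such restriction.

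**Key words.** rank-one approximation, tensor power iteration, random tensor, tensor PCA

**AMS subject classifications.** 15A69, 65F15, 60B20

## 1. Introduction of the problem

Rank-one approximation of tensors is studied in numerical analysis as an extension of the singular value problem, and in statistics as a way to extract a signal from multi-way data. The usual method is alternating least squares (ALS), which updates one factor at a time. It improves the fit at every step, and its iterates converge [13].

Zhang and Golub [16, Algorithm 4.3] considered updating all factors simultaneously, and identified this Jacobi scheme as a Gauss-Newton method. They noted that its convergence is not guaranteed, but that it usually converged in their experiments. Small examples of non-convergence are known for the symmetric version [9, 10]. These do not tell us how the method behaves on a typical large tensor.

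The same question arises in tensor principal component analysis, where a rank-one signal of strength $\theta$ is added to Gaussian noise. Montanari and Richard [12] predicted that randomly started power iteration needs $\theta$ of order $n^{(r-2)/2}$, although other efficient methods work near $n^{(r-2)/4}$ [7]. For noise with independent entries, Huang, Huang, Yang and Cheng [8] confirmed the exponent for short runs. Wu and Zhou [14] followed the iteration for a fixed power of $n$ steps, and found that the additional steps lower the threshold by a polylogarithmic factor. It is therefore natural to ask what a much longer run can achieve.

These analyses use Gaussian conditioning [5, 1]: each step is driven by a part of the tensor that earlier steps have not seen. A step reveals on the order of $n$ of the $n^r$ entries, so this argument cannot go beyond about $n^{r-1}$ steps. Much longer lower bounds are known for Langevin dynamics [2], which is reversible and receives new noise at all times. The power iteration has neither property.

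We show that the iteration makes no progress for $\exp(n^c)$ steps on pure noise, and that no polynomial number of steps lowers the recovery threshold by more than a polylogarithmic factor. The idea is to follow a whole curve of starting points. The iteration stretches the curve, and we repeatedly cut it into short analytic arcs. These arcs depend on the tensor in an unknown way, but each has a short description. We can therefore prove one estimate for all arcs at once: only a few well separated points of an arc can behave atypically. This estimate can be reused as often as needed.

The subdivision of curves follows Yomdin [15], and the repeated exclusion of small sets is familiar from [3]. Section 2 states the results. Section 3 treats a single finite computation, Section 4 proves the uniform estimate, and Section 5 applies it to long orbits.

## 2. Formulation and main results

Fix $r\ge3$. Let $\mathbb S$ be the set of tuples $w=(w_1,\dots,w_r)$ of unit vectors in $\mathbb R^n$, with distance $|w-w'|=\max_j\|w_j-w'_j\|$. Write $\otimes w=w_1\otimes\cdots\otimes w_r$. For a tensor $X$, let $X_j(w)\in\mathbb R^n$ be its contraction with all $w_l$, $l\ne j$. The spectral norm is $\|X\|=\max_{\mathbb S}\langle X,\otimes w\rangle$, and $\|X\|_F$ is the Frobenius norm.

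Rank-one approximation of $A$ amounts to maximizing the generalized Rayleigh quotient $\mathrm{GRQ}(w)=\langle A,\otimes w\rangle$ on $\mathbb S$. The Jacobi iteration is

$$w^{t+1}=F(w^t),\qquad F_j(w)=A_j(w)/\|A_j(w)\|. \tag{2.1}$$

If a denominator vanishes, we use a fixed unit vector. We take $A=B+W$, where $B$ is deterministic, and consider three models. In each, the start is independent of $W$.

- **Model I.** The entries of $W$ are independent $N(0,1/n)$, and (2.1) starts from the uniform distribution on $\mathbb S$.
- **Model II.** The noise is the same, but all $w_j^t$ equal one vector, which is updated by $F_1$ and starts uniformly on the sphere.
- **Model III.** As in Model II, with $W$ replaced by $\sqrt r$ times its symmetrization. For symmetric $B$ this is (2.1) with a symmetric start.

We assume $B\in U_1\otimes\cdots\otimes U_r$ for subspaces $U_j\subset\mathbb R^n$, which are all equal in Models II and III. Orthogonal projection onto a subspace $Q$ is denoted by $P_Q$.

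THEOREM 2.1. *Let $r\ge3$ and $n\ge n_0(r)$. Let $H$ be an integer with $\log n\le H\le n^{1/10000}$, and suppose that*

$$\dim U_j\le H,\qquad \|B\|\le\big(\sqrt n/H^{164}\big)^{r-2}.$$

*In each of the three models, with probability at least $1-e^{-H}$, the quantities*

$$|\mathrm{GRQ}(w^t)|,\qquad \|P_{U_j}w_j^t\|,\qquad |\langle w_j^{t+1},w_j^t\rangle|,\qquad \big|\|A_j(w^t)\|-1\big|$$

*are at most $2H^{140}/\sqrt n$ for all $0\le t\le e^H$ and all $j$ (with $j=1$ in Models II and III).*

For comparison, take $B=0$ in Model I. Then ALS has $\mathrm{GRQ}\ge1-o(1)$ from its first update on.

The next result shows that the bound on $\|B\|$ is sharp up to logarithmic factors. It is the easy direction, and more precise versions are known for Model II [8, 14].

THEOREM 2.2. *Let $B=\theta\,u_1\otimes\cdots\otimes u_r$ with unit vectors $u_j$, equal in Models II and III, and let $\theta\ge n^{(r-2)/2}(\log n)^{r+1}$. In each model, with probability tending to one, $|\langle w_j^t,u_j\rangle|\ge1-o(1)$ for all $j$ and all $t\ge C\log\log n$, where $C$ depends only on $r$.*

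We work in Model I until Section 5.3. Positive constants $c,C$ depend only on $r$, and $n$ is large. Put

$$M=H^4,\quad L=M^2,\quad \kappa=M^4,\quad a=M^{-10},\quad N_*=nM^{-50},\quad \varepsilon=M^{35}n^{-1/2},\quad \Lambda=n^r.$$

Thus $(\log n)^4\le M\le n^{1/2500}$.

For a tuple of subspaces $V=(V_1,\dots,V_r)$, put $\dim V=\max_j\dim V_j$ and define the *overlap* $[w,V]=\max_j\|P_{V_j}w_j\|$. The span of points of $\mathbb S$ is taken separately in each mode. We write $x^t=F^t(x)$.

DEFINITION 2.3. *A point $x$ is $\varepsilon$-regular at time $\tau$ if, for every $j$,*

$$[x^\tau,U]\le\varepsilon,\qquad |\langle x_j^\tau,x_j^\sigma\rangle|\le\varepsilon\quad(\max(0,\tau-L)\le\sigma<\tau),\qquad \big|\|A_j(x^{\tau-1})\|-1\big|\le\varepsilon.$$

*The last condition is omitted for $\tau=0$. The point is regular up to $\tau$ if this holds at times $0,\dots,\tau$. It is weakly regular up to $\tau$ if the same holds with $2\varepsilon$.*

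Since $\mathrm{GRQ}(w^t)=\|A_j(w^t)\|\langle w_j^{t+1},w_j^t\rangle$, Theorem 2.1 follows from regularity up to $\lfloor e^H\rfloor+1$.

Weak regularity up to $\tau$ has two consequences:

$$\|B_j(x^\tau)\|\le\|B\|(2\varepsilon)^{r-1}\le M^{30}n^{-1/2}, \tag{2.2}$$

$$[x^\tau,\operatorname{span}(x^0,\dots,x^{\tau-1})]\le4\sqrt L\,\varepsilon\le a\qquad\text{if }\tau\le L. \tag{2.3}$$

For (2.3), note that the Gram matrix of the earlier vectors is within $2L\varepsilon$ of the identity.

## 3. Properties of a finite computation

We use the standard bound $\mathbb E\|W\|\le C$. We also use concentration of measure [11]: a 1-Lipschitz function of a $N(0,I/n)$ vector, or of a uniform point of $\mathbb S$, differs from its mean by more than $\xi$ with probability at most $Ce^{-cn\xi^2}$.

### 3.1. Conditioning

Let $S_j(w)v$ be the tensor $\otimes w$ with $w_j$ replaced by $v$, so that $X_j(w)=S_j(w)^TX$. Let $T(w)$ be the sum of the ranges of the $S_j(w)$. To *evaluate* $w$ means to compute all $A_j(w)$, which reveals $P_{T(w)}W$.

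A *computation* consists of a fixed list of starting points and a fixed order in which their orbits are extended, with at most $N_*$ evaluations. At any stage, let $R$ be the sum of the spaces $T(w)$ over the points evaluated so far. The coordinates of $W$ along an adaptively chosen orthonormal sequence are independent $N(0,1/n)$. Hence, given the past, $P_RW$ is known and $P_{R^\perp}W$ is Gaussian with covariance $P_{R^\perp}/n$.

The computation is *bounded* as long as $\|P_RW\|\le\kappa$ and $\|P_RW\|_F^2\le2rN_*$. Since $P_RW$ is a conditional expectation of $W$, Jensen's inequality gives $\mathbb Ee^{s\|P_RW\|}\le e^{Cs+s^2/2n}$ for $s\ge0$. Also, $n\|P_RW\|_F^2$ is dominated by a chi-square variable with at most $rnN_*$ degrees of freedom. Therefore

$$\Pr(\text{the computation ever becomes unbounded})\le e^{-cnM^8}. \tag{3.1}$$

Let $V$ be the span of the evaluated points, and suppose $[w,V]\le\alpha$. Project each $w_l$ onto $V_l^\perp$ to obtain $\hat w$. The range of $S_j(\hat w)$ is orthogonal to that of $S_i(w')$ for every evaluated $w'$, because some mode differs from both $i$ and $j$. Consequently

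$$\|P_RP_{T(w)}\|\le C\alpha,\qquad \|X_j(w)\|\le r\alpha\|X\|\quad(X\in R). \tag{3.2}$$

Here we used that each $Y\in T(w)$ can be written as $\sum_iS_i(w)y_i$ with $\|y_i\|\le\|Y\|_F$.

### 3.2. New directions

Put $\phi_j(w)=\bigotimes_{l\ne j}w_l$.

LEMMA 3.1. *Let $w$ be the next point to be evaluated, and let $n^{-1/2}\le\zeta\le1/10$. Let $Q\subset\mathbb R^n$ be a subspace determined by the past, of dimension at most $\zeta n$, containing $w_j$ and $w'_j$ for all earlier evaluated points $w'$. Let $\nu$ be the distance of $\phi_j(w)$ from the span of the tensors $\phi_j(w')$. Except with conditional probability $e^{-n\zeta^2/2}$, if $\|A_j(w)\|\le1+\zeta$, then*

$$\operatorname{dist}(F_j(w),Q)^2\ge(1-8\zeta)\nu^2.$$

*Proof.* Write $\phi_j(w)=\phi+\nu\psi$, where $\phi$ is in that span and $\psi$ is a unit tensor orthogonal to it. The contraction of $W$ with $\phi$ is known. The space $Q^\perp\otimes\psi$, with $Q^\perp$ in mode $j$, is orthogonal to $R$.

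Thus $P_{Q^\perp}A_j(w)$ is a known vector plus $\nu g$, where $g$ has law $N(0,P_{Q^\perp}/n)$. By symmetry and convexity, its expected norm is at least $\nu\mathbb E\|g\|\ge(1-2\zeta)\nu$. Gaussian concentration gives the lower bound $(1-3\zeta)\nu$ with the stated probability. Divide by $\|A_j(w)\|$. □

Suppose that each earlier point lies in $V$ or in $V'$, and that $[w,V],[w,V']\le\alpha$. In $\phi_j(w)$, replace one factor by its normalized projection orthogonal to $V$, and another by its normalized projection orthogonal to $V'$. The resulting unit tensor is orthogonal to all $\phi_j(w')$, so $\nu\ge1-\alpha^2$. If $V=V'$, we have directly $\nu^2\ge1-\alpha^4$. The conclusion of Lemma 3.1 then gives

$$\|P_QF_j(w)\|^2\le\begin{cases}2\alpha^2+8\zeta&\text{in general},\\ \alpha^4+8\zeta&\text{if }V=V'.\end{cases} \tag{3.3}$$

No information about $V+V'$ is needed. The same use of two modes underlies Kruskal rank bounds for Khatri-Rao products; see [4].

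### 3.3. Loss of memory

LEMMA 3.2. *Let $M^{30}n^{-1/2}\le\xi\le M^{-20}$. Suppose a computation is about to evaluate consecutive points $w^0,\dots,w^{\ell-1}$ of one orbit, and that either*

1. *$\ell=M$, and $w^0$ has overlap at most $4a$ with the span of the earlier evaluated points; or*
2. *$1\le\ell\le L$, and nothing has been evaluated earlier.*

*Let $Z$ be a tuple of subspaces determined before the last evaluation. Except with conditional probability $e^{-cn\xi^2}$, the following holds. If the computation stays bounded and $\|B_j(w^k)\|\le\xi$ for all $j$ and $k<\ell$, then*

$$[w^\ell,Z]\le\sqrt{\dim Z/n}+C\kappa\xi,\qquad \big|\|A_j(w^{\ell-1})\|-1\big|\le C\kappa\xi. \tag{3.4}$$

*Proof.* We discard $O(\ell)$ events, each of conditional probability at most $Ce^{-cn\xi^2}$. This is allowed because $n\xi^2\ge M^{60}$.

*Comparison with uniform points.* Let $R_k$ be the revealed space just before $w^k$ is evaluated. Take independent copies $\widetilde W_k$ of $W$, and set

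$$E_k=P_{R_k}(W-\widetilde W_k).$$

Given the past, including earlier auxiliary variables, $W-E_k$ has the unconditional law of $W$. Its contractions at $w^k$ are $\lambda w_j^k+h_j$. Here $\lambda$ is $N(0,1/n)$, and the $h_j$ are independent Gaussian vectors on $(w_j^k)^\perp$ with variance $1/n$ in each direction.

Replace $\lambda$ by a new independent copy in each mode, and normalize. This gives a point $g^{k+1}$ that is uniform on $\mathbb S$, independently of the past and of $\widetilde W_{k+1}$. We may assume that these scalars, and the numbers $\|h_j\|-1$, are at most $\xi$ in absolute value. Put

$$m_k=\max_j\|(E_k)_j(w^k)\|,\qquad d_k=|w^k-g^k|,\qquad b_k=\max_j|\langle w_j^k,w_j^{k-1}\rangle|.$$

Then $\|A_j(w^k)-g_j^{k+1}\|\le m_k+C\xi$. As long as $m_k\le1/4$,

$$d_{k+1}\le C(m_k+\xi),\qquad b_{k+1}\le C(|\langle E_k,\otimes w^k\rangle|+\xi). \tag{3.5}$$

By Jensen's inequality and concentration, we may assume that the projections of $\widetilde W_k$ onto $R_k$ and $R_{k-1}$ have spectral norm at most $C$ and Frobenius norm at most $C\sqrt{N_*}$. In case 1, (3.2) gives $m_0\le C\kappa a$, so $d_1\le CM^{-6}$. In case 2, $m_0=0$ and $d_1\le C\xi$.

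*Splitting the error.* Let $k\ge1$, and assume inductively that $d_1,\dots,d_k\le M^{-5}$. Put $\mathcal N=R_k\ominus R_{k-1}$, so that $\dim\mathcal N\le rn$. Write $E_k=X+Y$ with $X\in R_{k-1}$ and $Y\in\mathcal N$.

We have $\|X\|\le2\kappa$ and $\|X\|_F\le C\sqrt{N_*}$, and we may assume $\|Y\|_F\le C$. The point $g=g^k$ is independent of $X$ and $\mathcal N$. Averaging over $g$ gives

$$\mathbb E\|X\times_lg_l\|_F^2=\frac{\|X\|_F^2}{n},\qquad \mathbb E\|X_j(g)\|^2=\frac{\|X\|_F^2}{n^{r-1}},\qquad \mathbb E\|P_{\mathcal N}S_j(g)\|_F^2=\frac{\dim\mathcal N}{n^{r-1}}, \tag{3.6}$$

where $\times_l$ is contraction in mode $l$ only. The corresponding spectral norms are Lipschitz functions of $g$, with constants $C\kappa$, $C\kappa$ and $C$. We may therefore assume

$$\|X\times_lg_l\|\le a,\qquad \|X_j(g)\|\le C\kappa\xi,\qquad \|P_{\mathcal N}S_j(g)\|\le C\xi. \tag{3.7}$$

We may also assume that $|\langle g_l,w_l^{k-1}\rangle|\le\xi$, and that $g$ has overlap at most $a$ with the span of the points evaluated before $w^k$. In particular, $b_k\le\xi+d_k$.

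*The term $X$.* Expand $X_j(w^k)$ about $g$. Since $r\ge3$, each first order term still contains a factor $g_l$. Hence

$$\|X_j(w^k)\|\le C(\kappa\xi+ad_k+\kappa d_k^2)\le C(\kappa\xi+d_k/M).$$

*The term $Y$.* Write $Y=P_{R_{k-1}^\perp}Y'$ with $Y'\in T(w^{k-1})$. The overlap of $w^{k-1}$ with the span of the points evaluated before it is at most $2M^{-5}$. By (3.2), $\|Y'\|_F\le C$ and $\|Y-Y'\|_F\le CM^{-5}$.

From $Y'=\sum_iS_i(w^{k-1})y_i$ we obtain

$$\|Y'_j(w^k)\|\le Cb_k,\qquad |\langle Y',\otimes w^k\rangle|\le Cb_k^2,\qquad \|Y'_j(g)\|\le C\xi.$$

By (3.7), also $\|Y_j(g)\|\le C\xi$. Comparing $w^k$ with $g$ now gives $\|(Y-Y')_j(w^k)\|\le C(\xi+d_k/M)$.

*The recurrence.* Combining these bounds with (3.5),

$$\max(m_k,d_{k+1})\le C(\kappa\xi+d_k/M+b_k),\qquad b_{k+1}\le C(\kappa\xi+d_k/M).$$

Thus $d_2\le C(\kappa\xi+d_1)$, and $d_{k+1}\le C\kappa\xi+C(d_k+d_{k-1})/M$ for $k\ge2$. It follows that

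$$d_k\le C\kappa\xi+C2^{-k}d_1,$$

which preserves the induction hypothesis. In both cases $d_\ell,m_{\ell-1}\le C\kappa\xi$. Finally, we may assume $[g^\ell,Z]\le\sqrt{\dim Z/n}+\xi$. This proves (3.4). □

## 4. Estimates that hold for every arc

### 4.1. Arcs and nets

An *arc* is a map $\gamma:[-1/2,1/2]\to\mathbb S$ that extends holomorphically to the unit disc, with every $\gamma_j$ bounded in norm by 2. Put $\eta=e^{-M^3}$.

There is a deterministic family $\mathcal G$ of finite sets $\Gamma\subset\mathbb S$, with

$$\#\mathcal G\le e^{CnM^6},\qquad \#\Gamma\le e^{CM^3}, \tag{4.1}$$

such that every arc lies within $\eta$ of some $\Gamma\in\mathcal G$. Indeed, the Taylor coefficients of an arc have norm at most 2. Truncate the series at degree $CM^3$, round each coefficient to an $\eta/C$-net, sample the parameter with spacing $\eta/C$, and normalize.

We work on the event $\|W\|_F\le n^{r/2}$, which fails with probability less than $e^{-2n}$. Then $\|A\|_F\le2n^{r/2}$. Suppose $w\in\mathbb S$ and $1/2\le\|A_j(w)\|\le2$ for all $j$. The formula $F_j=A_j/(A_j^TA_j)^{1/2}$ shows that

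$$F\text{ and the }A_j\text{ are holomorphic and }\Lambda\text{-Lipschitz on the complex ball }|w'-w|\le\Lambda^{-1}. \tag{4.2}$$

Along a weakly regular orbit of length at most $2L$, an initial error $\eta$ therefore stays below

$$\Lambda^{2L}\eta\le e^{-M^3/2}. \tag{4.3}$$

### 4.2. Dispersed sets

A set $\mathcal X\subset\mathbb S$ is *$N$-dispersed at time $t$* if, for every $V$ with $\dim V\le N$, some $x\in\mathcal X$ has $[x^t,V]\le a$. A set is called regular, or weakly regular, if all its points are.

LEMMA 4.1. *Fix $\xi$ as in Lemma 3.2 and an integer $G\ge0$. Put $K=\lceil M^7\xi^{-2}\rceil$, and suppose $2L(G+K)\le N\le N_*$. With probability at least $1-e^{-2n}$, the following holds for all $\Gamma\in\mathcal G$, all $z_1,\dots,z_G\in\Gamma$ and all $t\le L$, with $\tau=t+M+1$.*

*If $\mathcal X\subset\Gamma$ is $N$-dispersed at time $t$ and weakly regular up to $\tau-1$, then some $x\in\mathcal X$ satisfies, for all $j$,*

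$$[x^\tau,Z]\le\sqrt{(G+2L)/n}+C\kappa\xi,\qquad \big|\|A_j(x^{\tau-1})\|-1\big|\le C\kappa\xi. \tag{4.4}$$

*Here $Z$ is spanned by $U$, the points $z_i^\tau$, and $x^0,\dots,x^{\tau-1}$.*

*Proof.* Fix a list consisting of $z_1,\dots,z_G$ and $K$ further points of $\Gamma$. Compute their orbits up to time $\tau$, one after another. For one of the last $K$ points $x$, let $V$ be the span of the points evaluated in the preceding orbits. Call $x$ a *failure* if it is weakly regular up to $\tau-1$, $[x^t,V]\le a$, the computation is bounded so far, and (4.4) is false.

We bound the conditional probability of a failure. At time $t$, apply (3.3) with $\zeta=a^2$ and $V'=\operatorname{span}(x^0,\dots,x^{t-1})$, using (2.3). Except with probability $re^{-na^4/2}$, the point $x^{t+1}$ has overlap at most $4a$ with the span of everything evaluated before it. Lemma 3.2 then applies, by (2.2).

A failure thus has conditional probability at most $e^{-cn\xi^2}$, and $K$ failures have probability at most $e^{-cn\xi^2K}$. By (4.1), the number of choices of $\Gamma$, $t$ and the list is at most

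$$\exp\big(CnM^6+CM^3(G+K)\big)\le e^{CnM^6}.$$

Since $n\xi^2K\ge nM^7$, a union bound using (3.1) shows that, with the stated probability, all these computations are bounded and none has $K$ failures.

Suppose now that every point of $\mathcal X$ violated (4.4). Dispersion would allow us to choose $K$ points of $\mathcal X$ successively with $[x^t,V]\le a$. All of them would be failures, a contradiction. □

Pairwise near-orthogonality alone gives dispersion only for a rather small $N$. The next lemma increases $N$, using a greedy form of column sampling [6].

LEMMA 4.2. *With probability at least $1-3e^{-2n}$, the following holds for all $\Gamma\in\mathcal G$ and all $t$ with $t+3(M+1)\le L$. Let $\mathcal X\subset\Gamma$ have at least $n^4$ points and be weakly regular up to $t+3(M+1)$. Suppose that $|\langle x_j^t,y_j^t\rangle|\le2n^{-1/9}$ for all $j$ and all distinct $x,y\in\mathcal X$. Then $\mathcal X$ is $N_*$-dispersed at time $t+3(M+1)$.*

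*Proof.* Put $N_0=n^{1/5}$, $N_1=n^{1/3}$, $N_2=n^{3/5}$ and $N_3=N_*$. We show that every subset of $\mathcal X$ with at least $n^{i+1}$ points is $N_i$-dispersed at time $t+i(M+1)$.

Suppose this fails for $i=0$. Then, in some mode $j$, at least $n/r$ of the vectors $x_j^t$ have projection longer than $a$ on a subspace $Q$ of dimension at most $N_0$. Their second moment matrix $\Sigma$ satisfies

$$a^2<\operatorname{tr}(P_Q\Sigma)\le\sqrt{N_0}\,\|\Sigma\|_F\le n^{1/10}(r/n+4n^{-2/9})^{1/2}\le3n^{-1/90}.$$

This is impossible.

Suppose the claim holds for $i$ and fails for $i+1$. Put $N=N_{i+1}$ and $\tau=t+(i+1)(M+1)$. In some mode $j$, at least $n^{i+2}/r$ vectors $v=x_j^\tau$ have $\|P_Qv\|>a$, where $\dim Q\le N$. Averages below are over these vectors.

We build a subspace $Z_0$ by adjoining such vectors one at a time. Write $\bar v=P_{Z_0^\perp}v$. As long as $\operatorname{avg}\|P_{Z_0}v\|^2\le a^2/2$, the second moment matrix of the $\bar v$ has trace at least $a^2/2$ on $(Q+Z_0)\ominus Z_0$. This space has dimension at most $N$, so

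$$\operatorname{avg}_{v,v'}\langle\bar v,\bar v'\rangle^2\ge a^4/(4N).$$

Adjoining a suitable $v'$ therefore increases $\operatorname{avg}\|P_{Z_0}v\|^2$ by at least $a^4/(4N)$.

After at most $G=\lceil\sqrt N\rceil$ steps, this average is at least $p=Ga^4/(4N)$. A fraction at least $p/2$ of the vectors then has $\|P_{Z_0}v\|^2\ge p/2$. They come from at least $n^{i+1}$ points, which form an $N_i$-dispersed set at time $\tau-M-1$.

Apply Lemma 4.1 to this set, with the points that generate $Z_0$ as $z_1,\dots,z_G$ and with $\xi=N^{-1/4}M^{-25}$. This is allowed because $2L(G+K)\le M^{60}\sqrt N\le N_i$. We obtain one of these vectors with

$$\|P_{Z_0}v\|^2\le CG/n+CM^{-42}N^{-1/2}<p/2,$$

a contradiction. □

### 4.3. Separation and the uniform estimate

DEFINITION 4.3. *Two points $x,y$ are incoherent at time $t$ if $|\langle x_j^t,y_j^t\rangle|\le n^{-1/9}$ for all $j$. They are close at time $t$ if*

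$$|x^t-y^t|\ge e^{-L/30},\qquad |x^\sigma-y^\sigma|\le1/n\quad(\max(0,t-2)\le\sigma\le t).$$

*A time $t'$ is admissible for $t$ if $t'=t+M$ or $t+L/2\le t'\le t+L$. In the first case, the points separate between $t$ and $t'$ if*

$$|x^{t'}-y^{t'}|\ge\min\big(1/3,\ e^{M/8}|x^t-y^t|\big).$$

*In the second case, they separate if they are incoherent at time $t'$.*

THEOREM 4.4. *With probability at least $1-e^{-n}$, the following statements hold for every arc and every set $\mathcal X$ of $n^4$ points on it.*

*(a) Let $L\le\tau<L+M$. If $\mathcal X$ is regular up to $\tau-1$ and pairwise incoherent at time $\tau-4(M+1)$, then some point of $\mathcal X$ is regular up to $\tau$.*

*(b) Let $t'$ be admissible for $L$. Suppose $\mathcal X$ is regular up to $t'$ and pairwise incoherent at time $L-2-3(M+1)$. Then some $x\in\mathcal X$ separates, between $L$ and $t'$, from every point of the arc that is regular up to $t'$ and close to $x$ at time $L$.*

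*For one fixed arc whose points have overlap at most $\varepsilon$ with $U$, the following holds with probability at least $1-e^{-M}$.*

*(c) All its points are regular up to $L$. If $t<L$ is a multiple of $M$ and $t'$ is admissible for $t$, then any two of its points that are close at time $t$ and regular up to $t'$ separate between these times.*

*Proof.* Replace points of the arc by points of $\Gamma$ within distance $\eta$. By (4.3), regular points become weakly regular. Incoherent points remain distinct and satisfy the inner product bound of Lemma 4.2. Close pairs remain close if we use the bounds $e^{-L/20}$ and $2/n$.

*Part (a).* By Lemma 4.2, the new set is $N_*$-dispersed at time $\tau-M-1$. Apply Lemma 4.1 with $G=0$ and $\xi=M^{30}n^{-1/2}$, for which $2LK\le N_*$. One point is $\varepsilon/2$-regular at time $\tau$. By (4.2) and (4.3), the corresponding point of the arc is regular up to $\tau$.

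*A single pair.* Let $2\le t\le L$, and let $t'$ be admissible for $t$. Suppose a computation has already evaluated at most $n^{3/5}$ points, with span $V$. Let $x,y\in\Gamma$. We consider the event that both are weakly regular up to $t'$, that they are close at time $t$, and that

$$[x^{t-2},V]\le a. \tag{4.5}$$

Throughout, Lemma 3.1 is used with $\zeta=n^{-1/4}$.

First compute the orbit of $x$ before that of $y$. By (2.3) and (3.3), except with conditional probability $e^{-c\sqrt n}$,

$$[x^{t-1},V+\operatorname{span}(x^0,\dots,x^{t-2})]\le4a. \tag{4.6}$$

Now use a second order of computation, which advances both orbits together, and assume (4.6). Let $V^\sigma$ be spanned by $V$ and all points of both orbits before time $\sigma$. Put

$$e_\sigma=\max\big([x^\sigma,V^\sigma],[y^\sigma,V^\sigma]\big)^2.$$

By closeness and (2.3), $x^{t-1}$ has overlap at most $2a$ with $\operatorname{span}(y^0,\dots,y^{t-2})$. Apply (3.3) to this span and the span in (4.6). Since $|x^t-y^t|\le2/n$, we obtain $e_t\le50a^2$.

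At each later time, either point can be evaluated first. The second case of (3.3) therefore applies to each, and gives

$$e_{\sigma+1}\le e_\sigma^2+8\zeta.$$

Thus $e_\sigma\le50a^2$ for $\sigma\ge t$, and $e_\sigma\le9\zeta$ for $\sigma\ge t+M$.

Put $s_j^\sigma=1-\langle x_j^\sigma,y_j^\sigma\rangle^2$, $\phi=\phi_j(x^\sigma)$ and $\phi'=\phi_j(y^\sigma)$. For the next estimate only, change signs so that the inner products of corresponding factors are nonnegative. Then $\|x_l^\sigma-y_l^\sigma\|\le\|\phi-\phi'\|_F$ for $l\ne j$.

Expand $\phi-\phi'$ as a telescoping sum. Each term contains a unit factor whose projection on $V^\sigma$ has norm at most $\sqrt{e_\sigma}$. So the projection of $\phi-\phi'$ on $\bigotimes_{l\ne j}V_l^\sigma$ has relative norm at most $C\sqrt{e_\sigma}$. The same is true of $\phi+\phi'$. These two tensors are orthogonal, so the bound holds on their whole span.

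Evaluate $x^\sigma$, and then apply Lemma 3.1 to $y^\sigma$ with $x_j^{\sigma+1}\in Q$. This gives

$$s_j^{\sigma+1}\ge(1-Ce_\sigma-8\zeta)\Big(1-\prod_{l\ne j}(1-s_l^\sigma)\Big). \tag{4.7}$$

The exceptional events in this second order have total conditional probability at most $e^{-c\sqrt n}$.

Let $s^\sigma=\min_js_j^\sigma$. Two applications of (4.7) give $s^{t+2}\ge0.8\max_js_j^t\ge0.4|x^t-y^t|^2$. After that,

$$s^{\sigma+1}\ge(1-Ce_\sigma-8\zeta)\,s^\sigma(2-s^\sigma).$$

So $s^\sigma$ grows by a factor at least $1.4$ until it reaches $1/2$, and then stays above $1/2$. It reaches $1/2$ by time $t+L/3$. From that time on, $1-s^{\sigma+1}\le(1-s^\sigma)^2+C\zeta$. In the two cases for $t'$ we conclude, respectively, that

$$|x^{t'}-y^{t'}|\ge\min\big(1/2,\ e^{M/7}|x^t-y^t|\big),\qquad \max_j|\langle x_j^{t'},y_j^{t'}\rangle|\le Cn^{-1/8}. \tag{4.8}$$

By (4.3), these bounds imply separation of the corresponding points of the arc.

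*Part (b).* Take $t=L$. By Lemma 4.2, the set is $N_*$-dispersed at time $L-2$. If (b) fails, we can successively choose $K=\lceil M^7\sqrt n\rceil$ close, weakly regular pairs that violate (4.8) and satisfy (4.5) relative to the preceding pairs. They require at most $4LK\le n^{3/5}$ evaluations.

Either at least half of these pairs violate (4.6), or at least half satisfy (4.6) and violate (4.8). Use the first order of computation for the former event and the second order for the latter. The spaces $V$ are the same in both orders.

For a fixed list of pairs, the total probability is at most $2^{K+1}e^{-cK\sqrt n}\le e^{-cnM^7}$. A union bound using (4.1) proves (b).

*Part (c).* Here $\Gamma$ is fixed. For each of its points, apply case 2 of Lemma 3.2 with $\xi=M^{30}n^{-1/2}$. As in (a), induction on time gives regularity up to $L$.

For each pair, apply the preceding argument with $V=0$. If $t=0$, begin directly with $e_0=0$. There are only $e^{CM^3}$ points and pairs, so a union bound, together with (3.1), completes the proof. □

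## 5. Long orbits

### 5.1. Subdivision of the initial curve

Choose independent uniform orthonormal pairs $p_j,p'_j\in\mathbb R^n$, and put

$$\gamma_0(s)_j=p_j\cos s+p'_j\sin s,\qquad -1/2\le s\le1/2.$$

This is an arc, and $\gamma_0(s)$ is uniform on $\mathbb S$ for each $s$. Its points have overlap at most $\varepsilon$ with $U$, except with probability $e^{-M}$.

Fix $\gamma_0$ and $W$ for which (4.2) and all parts of Theorem 4.4 hold. The rest of the argument is deterministic.

Write $\gamma_t=F^t\circ\gamma_0$. Let $\Omega_\tau$ be the set of $s$ for which $\gamma_0(s)$ is regular up to $\tau$. For sets of parameters, $|\cdot|$ denotes outer Lebesgue measure. Put

$$\omega=\Lambda^{-2M},\qquad \beta=e^{-H^2},\qquad D=\lceil100r\log n\rceil,\qquad \delta=5D\beta n^4.$$

Let $\rho$ be a power of $1/2$ between $e^{-M/20}/2$ and $e^{-M/20}$. For an interval $I$ with center $c_I$, let $\Delta(I)$ be the complex disc with center $c_I$ and radius $|I|$.

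For $t=0,M,2M,\dots$ we construct families $\mathcal I_t$ of disjoint dyadic subintervals of $[-1/2,1/2]$. Each interval of $\mathcal I_{t+M}$ lies in an interval of $\mathcal I_t$, and every $I\in\mathcal I_t$ has two properties.

**(A)** The map $\gamma_t$ extends holomorphically to $\Delta(I)$, and $\operatorname{diam}\gamma_t(\Delta(I))\le\omega$.

**(B)** For some mode $j$ and some real unit vector $v$, the function $h(z)=\langle v,\gamma_t(c_I+|I|z)_j\rangle$ satisfies $|h'(z)|\ge\omega e^{-M/20}$ on $[-1/2,1/2]$, outside at most $D$ exceptional intervals of length $2\beta$.

By (A), the restriction of $\gamma_t$ to $I$ is an arc after rescaling. By (B), the set where $h$ is within $\beta\omega e^{-M/20}$ of a given value has measure at most $5D\beta$. Since $\beta\omega e^{-M/20}\ge e^{-L/30}$, a greedy choice gives a third property.

**(C)** Every subset of $I$ of measure greater than $\delta|I|$ contains $n^4$ points whose images under $\gamma_t$ are pairwise at distance at least $e^{-L/30}$.

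Let $t'$ be admissible for $t$. Define $\mathcal P(t,t')$ as the set of $s\in\Omega_{t'}$ for which there is $s'\in\Omega_{t'}$, in the same interval of $\mathcal I_t$, such that $|\gamma_t(s)-\gamma_t(s')|\ge e^{-L/30}$ and the two orbits do not separate between $t$ and $t'$.

*The first family.* Let $\mathcal I_0$ be a dyadic partition into intervals of length between $\omega/8$ and $\omega/4$. Properties (A) and (B) hold, with $v$ the unit tangent at the center.

*The next family.* Let $I\in\mathcal I_t$ meet $\Omega_{t+M}$. By (4.2), each $\gamma_{t+k}$, $k\le M$, extends to $\Delta(I)$, and

$$\operatorname{diam}\gamma_{t+k}(\Delta(I))\le\Lambda^M\omega\le1/n. \tag{5.1}$$

Divide $I$ into intervals $J$ of length $\rho|I|$. Keep $J$ if it avoids the exceptional intervals in (B) and

$$|(J\cap\Omega_{t+M})\setminus\mathcal P(t,t+M)|>\beta|J|.$$

A kept interval contains two points of this set whose images at time $t$ are at distance at least $\beta\rho\omega e^{-M/20}\ge e^{-L/30}$. They separate. Since $e^{M/8}\beta\rho e^{-M/20}>1$, we get $\operatorname{diam}\gamma_{t+M}(\Delta(J))>\omega$.

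Let $\mathcal I_{t+M}$ consist of the maximal dyadic subintervals $I'$ of kept intervals for which $\operatorname{diam}\gamma_{t+M}(\Delta(I'))\le\omega$. They cover the kept intervals and satisfy (A). Each is a proper subinterval of a kept interval, so the diameter for its dyadic parent exceeds $\omega$.

*Verification of (B).* Expand

$$\gamma_{t+M}(c_{I'}+|I'|z)=\sum_{k\ge0}f_kz^k.$$

The coefficients are real. The series converges for $|z|<1/\rho$, and Cauchy's estimate with (5.1) gives $|f_k|\le\Lambda^M\omega\rho^k$ for $k\ge1$. On $|z|\le3$, the part of degree greater than $D$ and its derivative are therefore at most $C\omega e^{-M}$.

The disc of the parent of $I'$ lies in $|z|\le3$. Hence $|f_k|\ge\omega C^{-D}$ for some $1\le k\le D$. Choose $j$ and $v$ that attain this norm. Then $h'$ is within $C\omega e^{-M}$ of a polynomial $p$ of degree less than $D$ which has a coefficient of size at least $\omega C^{-D}$.

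Write $p(z)=b\prod_i(z-z_i)$. Every coefficient of $p$ is at most $2^D|b|\prod_i\max(1,|z_i|)$ in absolute value. If $|z|\le1/2$ and all $|z-z_i|\ge\beta$, then $|z-z_i|\ge\beta\max(1,|z_i|)$. For such real $z$,

$$|h'(z)|\ge\omega\big((\beta/C)^D-Ce^{-M}\big)\ge\omega e^{-M/20},$$

because $D\log(C/\beta)=O(H^3)$ and $M=H^4$. This proves (B).

The rule for keeping intervals also gives

$$\Big|\Omega_{t+M}\setminus\bigcup\mathcal I_{t+M}\Big|\le\Big|\Omega_t\setminus\bigcup\mathcal I_t\Big|+|\mathcal P(t,t+M)|+5D\beta. \tag{5.2}$$

### 5.2. Proof of Theorem 2.1 in Model I

By (A) and (5.1), the pairs in the definition of $\mathcal P(t,t')$ are close at time $t$. Thus $\mathcal P(t,t')$ is empty for $t<L$, by Theorem 4.4(c).

Let $t\ge L$, put $t''=t-2-3(M+1)$, and let $I\in\mathcal I_{t-L}$. Suppose that

$$|(I\cap\mathcal P(t,t'))\setminus\mathcal P(t-L,t'')|>\delta|I|.$$

Choose $n^4$ points of this set by (C). They lie outside $\mathcal P(t-L,t'')$, so they are pairwise incoherent at time $t''$. Each has a partner in $I$ from which it fails to separate between $t$ and $t'$. This contradicts Theorem 4.4(b) for the arc $\gamma_{t-L}|_I$.

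Summing over $I$ gives $|\mathcal P(t,t')|\le|\mathcal P(t-L,t'')|+\delta$. By induction and (5.2),

$$|\mathcal P(t,t')|\le t\delta,\qquad \Big|\Omega_t\setminus\bigcup\mathcal I_t\Big|\le t^2\delta. \tag{5.3}$$

Now let $\tau>L$. Choose the multiple $t$ of $M$ with $L\le\tau-t<L+M$. The same argument, using Theorem 4.4(a), shows that for each $I\in\mathcal I_t$,

$$\big|(I\cap\Omega_{\tau-1})\setminus\big(\Omega_\tau\cup\mathcal P(t,\tau-4(M+1))\big)\big|\le\delta|I|.$$

With (5.3), this gives $|\Omega_{\tau-1}\setminus\Omega_\tau|\le3\tau^2\delta$.

Every parameter belongs to $\Omega_L$. The set of parameters that lose regularity by time $\lfloor e^H\rfloor+1$ therefore has measure at most

$$3(e^H+1)^3\cdot5Dn^4e^{-H^2}\le e^{-2H}.$$

Average over $\gamma_0$ and $W$. The excluded events have total probability at most $2e^{-M}+2e^{-n}$, and the theorem follows. □

### 5.3. The one-vector models

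Identify a unit vector $x$ with $(x,\dots,x)$, and use only the contraction $j=1$. In Model II, $T(x)$ is the range of $S_1(x)$. In Model III, we work in the space of symmetric tensors, where $W$ has covariance $(r/n)I$, and we replace $S_1(x)v$ by its symmetrization. The singular values of this map lie in $[r^{-1/2},1]$.

The bounds (3.1) and (3.2), and the estimates for $Y'$ in Lemma 3.2, are unchanged apart from constants. In Model III they apply to each term of a symmetrization. The contraction of an unconditioned $W$ at $x$ is again $\lambda x+h$, where now $\lambda$ has variance at most $r/n$. We replace $\lambda$ by an independent $N(0,1/n)$ variable to define the uniform vector $g$.

In Lemma 3.1, the tensor $\psi$ is symmetric and belongs to $Q^{\otimes(r-1)}$. Hence $v\mapsto\sqrt r\operatorname{sym}(v\otimes\psi)$ is an isometry from $Q^\perp$ into $R^\perp$ in Model III. That lemma therefore holds in both models.

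It remains to replace the last two identities in (3.6), since all components of $g$ are now equal. Gaussian pairing, and the fact that a partial trace has operator norm $\sqrt n$, give

$$\mathbb E\langle Z,g^{\otimes(r-1)}\rangle^2\le Cn^{-\lceil(r-1)/2\rceil}\|Z\|_F^2$$

for every tensor $Z$ of order $r-1$. For $r\ge4$ the factor is at most $Cn^{-2}$, which is all that (3.7) needs.

For $r=3$, the factor $Cn^{-2}$ is valid for $g\otimes g-I/n$. The term $I/n$ adds at most $n^{-1/2}$ to $\|P_{\mathcal N}S_1(g)\|$. It adds at most $\|\operatorname{tr}X\|/n$ to $\|X_1(g)\|$, where $(\operatorname{tr}X)_i=\sum_kX_{ikk}$.

We therefore include $\|\operatorname{tr}P_RW\|\le\kappa\sqrt n$ in the definition of a bounded computation. The Gaussian vector $\operatorname{tr}W$ has covariance at most $CI$, so the argument by Jensen's inequality still proves (3.1). The projections of $\widetilde W_k$ are treated in the same way. This restores (3.7).

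Sections 4, 5.1 and 5.2 now apply with equal components throughout. This completes the proof of Theorem 2.1. □

### 5.4. Proof of Theorem 2.2

Let $W^\circ$ be the restriction of $W$ to $u_1^\perp\otimes\cdots\otimes u_r^\perp$. Let $v^t$ be its orbit from the normalized projection of $w^0$. This orbit is independent of $W-W^\circ$. Using Theorem 2.1 in dimension $n-1$, we may assume that $\|W\|\le C$ and that, for $t\le n$,

$$\|W_j^\circ(v^t)\|\ge\tfrac12,\qquad |\langle u_j,W_j(v^t)\rangle|\le n^{-1/2}\log n.$$

Put

$$\alpha_j^t=\langle u_j,w_j^t\rangle,\qquad s_j^t=\theta\prod_{l\ne j}\alpha_l^t,\qquad \mu_t=\min_j|\alpha_j^t|,\qquad e_t=|w^t-v^t|+n^{-1/2}\log n.$$

Then $|\alpha_j^t|\le e_t$, and comparison of the two orbits gives

$$\langle u_j,A_j(w^t)\rangle=s_j^t+O(e_t),\qquad \|A_j(w^t)\|\le|s_j^t|+C,\qquad e_{t+1}\le C(e_t+\max_j|s_j^t|). \tag{5.4}$$

Let $\chi_t=e_t/\mu_t$ and $q_t=\theta\mu_t^{r-2}$. With probability tending to one, all $\sqrt n|\alpha_j^0|$ lie in $[1/\log n,\log n]$. Then $\chi_0\le3\log^2n$ and $q_0\ge\log^3n$. The numbers $|s_j^t|$ are at least $q_t\mu_t$, and their ratios are at most $\chi_t$.

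As long as $q_t/\chi_t\ge(\log n)/3$ and $\max_j|s_j^t|\le1$, (5.4) gives

$$\mu_{t+1}\ge q_t\mu_t/C,\qquad \chi_{t+1}\le C\chi_t,\qquad q_{t+1}\ge q_t^2/C.$$

The first condition thus persists. Since $\mu_t\le1$, the second must fail after $O(\log\log n)$ steps.

At that step, (5.4) gives $\mu_{t+1}\ge c/\chi_t\ge(\log n)^{-C}$. All signal terms in the next step are then at least $n^{1/3}$, while the noise has norm at most $C$. Hence $|\alpha_j^{t+2}|\ge1-o(1)$, and the same estimate applies at every later step. □

## 6. Conclusions

On large Gaussian tensors, updating the factors simultaneously changes the global behavior of ALS. From a random start and in exact arithmetic, the Jacobi iteration makes no progress for a stretched exponential number of steps, and the same holds for the tensor power iteration. Taking $H=\lceil p\log n\rceil$ in Theorem 2.1 shows that, for every fixed $p\ge1$, a run of $n^p$ steps misses a rank-one signal of strength $n^{(r-2)/2}/(\log n)^{165(r-2)}$. By Theorem 2.2, a signal that is larger by a polylogarithmic factor is found in $O(\log\log n)$ steps.

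Several questions remain. The results are asymptotic, and our exponents are far from optimal. We expect the true duration on pure noise to be at least $e^{cn}$, but we have not proved this. Nor have we shown that the iteration eventually converges. It would also be interesting to extend the method to non-Gaussian noise and to the Rayleigh-Newton iteration of [16].
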